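# Inference of Knockout Effects in Cancer Progression Models with Noise and Capped Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Progression models are fitted to tumors in the hope of learning what would happen if some events were prevented. We determine when cross-sectional data can answer this question for untimed acyclic models with all-or-none prerequisites. Each prerequisite is a conjunction of any number of clauses, and each clause offers at most $k$ alternatives. The graph is unknown. Hidden factors may alter all rates jointly, provided each rate stays below a known cap. Each event may break the rules or be misread, with conditional probability at most $\epsilon$.

For a common cap $b$, we find the exact order of the largest disagreement about a knockout between two models that generate the same data. It is $\Theta(\epsilon)$ if $kb<1$ and $\Theta(\sqrt\epsilon)$ if $kb=1$. If $kb>1$, it is bounded away from zero for all $\epsilon>0$, although it vanishes at $\epsilon=0$.

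When the caps in every clause sum to at most $r<1$, we give an algorithm that is not told $\epsilon$. For fixed $k$ and $r$, and $n$ events, it uses $\delta^{-O(1)}\log n$ samples and $\delta^{-O(1)}n\log n$ time per outcome event. For all but an $O(\epsilon)+\delta$ fraction of patients, it predicts that outcome correctly under every combination of knockouts.

## 1. Introduction

A tumor is usually sequenced once, after most of its history has passed. Progression models try to recover, from many such snapshots, which genomic events enable which others. One of the main reasons to do so is therapeutic. We would like to know which events must be blocked to prevent a dangerous one, and in which patients.

Korsunsky, Ramazzotti, Caravagna and Mishra [11] studied progression networks with *biological noise*, in which unmodeled causes sometimes trigger an event whose prerequisites are absent. Their algorithm, Polaris, does not need the noise level. Their convergence theorem concerns the graph of a fully observed Bayesian network with no transitive edges and with frequencies that respect temporal priority. They name therapy design as a goal for later work.

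Graph recovery leaves that goal open. Patients differ in age, subtype and mutation rate, and these hidden factors create dependence that resembles progression. The graph may also be impossible to recover. Finally, at a constant noise level, nearly every large genotype contains some event that breaks the rules.

In this paper we study knockout effects directly, in models with all-or-none monotone prerequisites. We allow hidden factors of any kind, as long as they cannot push the susceptibility to an event above a known cap. We assume no faithfulness, no temporal priority, no lower bound on rates and no bound on in-degree. What we bound is the number $k$ of alternatives in each clause of a prerequisite.

Our first result is a phase transition. With a common cap $b$, the worst-case uncertainty about a knockout tends to zero with the noise if and only if $kb\le1$. We determine its order on both sides of the threshold and throughout the critical window.

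Our second result is an algorithm for the regime in which each clause has total cap at most $r<1$. This regime contains all conjunctive networks with caps at most $r$. The algorithm predicts *individual* counterfactuals for all combinations of targets at once. For fixed $k$, $r$ and accuracy, it needs logarithmically many samples and nearly linear time. The noise contributes $O(\epsilon)$ to its error, whatever the number of events.

Section 2 describes the model and Section 3 reviews existing methods. Section 4 develops our main tool and states the threshold. Section 5 gives the algorithm. Section 6 treats the noise-free case and the limits of the assumptions, and Section 7 concludes. Complete proofs are in the supplementary material after the references.

## 2. Model Descriptions and Knockout Inference

**2.1. Progression logic.** Let $V$ be a set of $n$ events in an unknown linear order. Each $v\in V$ has a possibly empty family of *clauses*, which are nonempty sets of earlier events. A set $A$ *enables* $v$ if it meets every clause of $v$. The logic has *width* $k$ if every clause has at most $k$ elements.

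Conjunctive networks have width 1, whatever their in-degree. Disjunctive networks of in-degree $k$ have width $k$, as do networks of arbitrary nonconstant monotone gates with at most $k$ inputs.

A set is *closed* if it enables each of its members. Unions of closed sets are closed; in fact these sets form an antimatroid [12]. We write $K(A)$ for the largest closed subset of $A$. A *route* to $u$ is a closed set containing $u$.

**2.2. Patients and knockouts.** We describe patients by response types, as is customary in epidemiology [8].

**Definition 1** (Capped progression model). *Fix a logic, caps $b_v\in(0,1]$ and a noise level $\epsilon$. A random patient has:*

- *a type $T_v\in\{\text{refractory},\text{regular},\text{irregular}\}$ for each event $v$;*
- *for each $S\subseteq V$, the genotype $X^S\subseteq V\setminus S$ that would arise if the events in $S$ were prevented from the outset;*
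- *a recorded genotype $Z$.*

*A refractory event belongs to no $X^S$. A regular event $v\notin S$ belongs to $X^S$ exactly when $X^S$ enables it. The record $Z$ agrees with $X^\emptyset$ on refractory and regular events. Irregular events may behave, and be recorded, in any way.*

*Let $R$ and $I$ be the sets of regular and irregular events, and let $\Xi=R\cup I$. The joint law of the types is arbitrary, subject to*
$$\mathcal P(v\in\Xi\mid T_w,\ w\ne v)\le b_v,\qquad \mathcal P(v\in I\mid T_w,\ w\ne v)\le\epsilon .\tag{1}$$

The data are independent copies of $Z$. The *load* of a set $C$ is $\sum_{c\in C}b_c$.

**2.3. Biological noise, observational noise and hidden factors.** Take a monotonic progression network [6, 11] with monotone logic. Suppose that $v$ has probability $\theta_v\in[\epsilon,b_v]$ in all positive rows of its table, and arbitrary probabilities at most $\epsilon$ in the negative rows. Generate $v$ by comparing the relevant row with a uniform variable $U_v$. Call $v$ irregular if $U_v\le\epsilon$, regular if $\epsilon<U_v\le\theta_v$, and refractory otherwise. Definition 1 then holds. This covers the conjunctive networks of [11], and disjunctive networks with one positive rate per event, as in [15].

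Three further effects are covered.

- *Observational noise.* If events are independently misread with probability at most $\eta$, declare the misread events irregular. The caps and $\epsilon$ increase by at most $\eta$.
- *Hidden confounding.* All rates may depend on a hidden state of any dimension. If (1) holds given that state, it holds after averaging. Rates may fall to zero in some states, so the odds ratios between states are unbounded.
- *Negative selection.* Suppose irregular events simply occur, and tumors are retained with a probability that decreases with the genotype, as under synthetic lethality. This tilts each conditional law in (1) downward in the order refractory, regular, irregular. So (1) holds among the retained patients.

**2.4. The inference problem.** Fix an outcome event $u$. A *predictor* is a function $h$ from subsets of $V$ to $\{0,1\}$. Its error on a new patient is
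$$\operatorname{err}(h)=\mathcal P\big(\exists S\subseteq V:\ h(Z\setminus S)\ne \mathbf 1[u\in X^S]\big).$$
A patient counts as an error if even one of the $2^n$ predictions is wrong.

**Definition 2** (Ambiguity). *The ambiguity $\Delta(k,b,\epsilon)$ is the supremum of $|\mathcal P(u\in X^S)-\mathcal Q(u\in X^S)|$. It is taken over all finite $V$, all $u$ and $S$, and all pairs of models $\mathcal P,\mathcal Q$ on $V$ that have width $k$, all caps equal to $b$, noise level $\epsilon$, and the same law of $Z$.*

No amount of cross-sectional data can give worst-case accuracy better than $\Delta/2$.

## 3. State of the Art and Its Limits

**3.1. Intervening on a fitted network is not sufficient.** DiProg [6], Polaris [11] and CAPRI [16] estimate a graph. Diaz-Uriarte, Ríos-Arroyo and Johnston [4] recently explained how to apply an intervention to a fitted progression model. They explicitly set aside the identification and estimation of effects from data.

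Hidden factors can mislead a fitted model even without noise. Suppose half of the patients acquire $s$ and $u$ independently, with probabilities $0.4$ and $0.3$, and the others acquire neither. Then $s$ is more frequent than $u$, and $\mathcal P(u\mid s)=0.3>0.1125=\mathcal P(u\mid\bar s)$. Both cross-sectional tests derived from Suppes's conditions [19] are passed, but preventing $s$ has no effect on $u$.

**3.2. General causal methods need other information.** Robins, Scheines, Spirtes and Wasserman [17] showed that, with unmeasured confounding, faithfulness does not give uniformly consistent estimates of causal effects. High-dimensional guarantees for effects [13] or graphs [7] exclude hidden confounders and require quantitative dependence margins. Noisy-OR networks with latent confounding are identifiable from suitable experiments [9]. Monotonicity identifies probabilities of causation once interventional probabilities are known [20].

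**3.3. Sensitivity analysis gives intervals.** Our caps belong to the tradition of Cornfield et al. [3] and Rosenbaum [18], in which a strong enough association cannot be explained by limited confounding. Such assumptions ordinarily leave an interval of possible effects. We show when progression logic shrinks that interval to the size of the noise. We know of no earlier guarantee of this kind for progression models with an unknown graph.

## 4. Developing Route Trees

**4.1. Foundation in probability raising.** For disjoint sets $W$ and $D$, put
$$m(W,D)=\mathcal P(W\subseteq Z,\ D\cap Z=\emptyset).$$
We abbreviate $W\cup\{c\}$ to $W+c$.

Ignore noise for a moment. If $W$ is closed, its presence depends only on the types of its members. By (1), any other event $c$ then has frequency at most $b_c$ among the patients carrying $W$.

If $W$ is not closed, it misses a clause of one of its members, and every patient carrying $W$ carries an event of that clause. If the clause has load below 1, one of its events must exceed its cap. Thus *probability raising above the cap* reveals a missing prerequisite, and capped confounding cannot imitate it.

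With noise, a test of this kind is sometimes wrong, and the number of sets that could be tested grows with $n$. We control the total error by arranging the tests in a tree of bounded weight.

**4.2. Route trees.** The construction adapts the bounded search tree for hitting sets [5].

**Definition 3** (Route tree). *A route tree of depth $L$ for $u$ has nodes labeled by sets. The root is at level 1 and has label $\{u\}$. A node $W$ at level at most $L$ is either an **accepted** leaf, or is **split** by a set $D_W\subseteq V\setminus W$ with $|D_W|\le k$. A split node has the children $W+c$, for $c\in D_W$; the set $D_W$ may be empty. Nodes at level $L+1$ are **cut** leaves. The predictor of the tree has $h(A)=1$ exactly when $A$ contains an accepted label.*

A *canonical* tree $\mathcal T^*$ accepts the closed labels, and splits every other label $W$ by a clause that belongs to a member of $W$ and misses $W$. Building it requires the true logic. The next lemma shows that a tree can predict well without being canonical.

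A patient *spoils* a tree if some label contained in $\Xi$ is cut or contains an irregular event. Let $\sigma(\mathcal T)$ be the probability of spoiling $\mathcal T$. Let $a(\mathcal T)$ be the probability that $Z$ contains an accepted label that is not closed.

**Lemma 1** (Counterfactual error of a route tree). *We have $\operatorname{err}(\mathcal T^*)\le\sigma(\mathcal T^*)$. Every route tree $\mathcal T$ whose splitting events have caps below 1 satisfies*
$$\operatorname{err}(\mathcal T)\le\sigma(\mathcal T^*)+\sigma(\mathcal T)+a(\mathcal T)+\sum_{W\text{ split}}\frac{m(W,D_W)}{\prod_{c\in D_W}(1-b_c)} .$$

The last sum involves only observable frequencies and the caps. It controls all $2^n$ knockouts because a failure at $W$ under any knockout is witnessed by removing just the events of $D_W$. See Section S2 for the proof.

**4.3. The threshold.**

**Theorem 1** (Exact order of the ambiguity). *Let $k\ge1$ and $0<\epsilon\le b<1$. Then*
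$$\Delta(k,b,\epsilon)\asymp\begin{cases}\dfrac{\epsilon}{1-kb+\sqrt\epsilon}, & kb\le1,\\[2ex] kb-1+\sqrt\epsilon, & kb\ge1.\end{cases}$$
*The constants depend only on $k$ and on a positive lower bound for $\min(b,1-b)$. The upper bound also holds for individuals: any two models in Definition 2 share a predictor whose error in each is at most of this order.*

*If $kb>1$, let $q^*$ be the positive root of $q=b(1-(1-q)^k)$. Then $\Delta\ge bq^*/(2-b)$ for every $\epsilon>0$. This remains true for pairs with the same disjunctive graph, one binary hidden factor, purely spontaneous noise and no misreading.*

See Section S3 for the proof. The formula is the scaling law of mean-field percolation in an external field (compare [1]), with the noise acting as the field. Below the threshold, the influence of a spontaneous event dies out along chains of prerequisites. Above it, rare spontaneous events can accumulate and decide the outcome.

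## 5. Learning Knockout Effects

**5.1. The algorithm.** The inputs are $M$ records, the outcome $u$, the width $k$, the caps, a bound $r<1$ on the clause loads, and an accuracy $\delta$. Set
$$g=\frac{1-r}2,\qquad b_0=\frac gk,\qquad L=\Big\lceil\frac{\ln(4/\delta)}g\Big\rceil,\qquad N=Lk^L,\qquad \tau=\frac{\delta g^2}{10N}.$$
Replace each $b_v$ by $\max(b_v,b_0)$. Condition (1) still holds, and every clause now has load at most $1-g$.

Let $\hat m$ be the empirical version of $m$. Call an event $c\notin W\cup D$ *raised at* $(W,D)$ if
$$\hat m(W+c,D)\ge(1+g/2)\,b_c\,\hat m(W,D).$$
Starting from $\{u\}$, process each node $W$ at level at most $L$ by the first rule that applies.

1. If $\hat m(W,\emptyset)<\tau$, split $W$ by the empty set.
2. If no event is raised at $(W,\emptyset)$, accept $W$.
3. Otherwise build a list of sets, starting with $\emptyset$. For each listed $D$ with $|D|<k$ and $\hat m(W,D)\ge\tau$, add every $D+c$ of load at most $1-g$ for which $c$ is raised at $(W,D)$. Split $W$ by a listed set $D$ that minimizes $\hat m(W,D)$.

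Return the predictor of this tree. The noise level is never used, so the algorithm is non-clairvoyant in the sense of [11].

**5.2. Guarantees.**

**Theorem 2** (Learning all knockouts). *Consider a capped progression model of width $k$, with known caps and with every clause load at most $r<1$. Let $0<\delta,\alpha\le1/2$, and suppose*
$$M\ge\frac{1200}{g^2b_0\tau}\,\ln\frac{2(n+1)^{L+k+1}}\alpha .\tag{2}$$
*With probability at least $1-\alpha$, the algorithm returns a predictor $h$ with*
$$\operatorname{err}(h)\le\frac{640k^2}{(1-r)^5}\,\epsilon+\delta ,$$
*and runs in time $nM\delta^{-O(1)}$. The right side of (2) is $\delta^{-O(1)}\log(n/\alpha)$. The implicit constants depend only on $k$ and $r$.*

See Section S4 for the proof. Theorem 1 shows that the linear dependence on $\epsilon$ cannot be improved. Its lower bounds use two models with the same graph and noise level, so knowing these would not help.

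**Corollary 1** (Choosing and evaluating targets). *Suppose the assumptions and conclusion of Theorem 2 hold, and let $E$ be its error bound.*

*(a) Let $\mathcal S$ be any family of admissible target sets. For a patient with record $Z$, choose $S\in\mathcal S$ with $h(Z\setminus S)=0$, if there is one. Outside a set of patients of probability at most $E$, this choice prevents $u$ whenever some member of $\mathcal S$ would.*

*(b) Take $\delta^{-O(1)}\log(1/\alpha)$ further records. With probability at least $1-\alpha$, their average of $h(Z\setminus S)$ is within $E+\delta$ of $\mathcal P(u\in X^S)$ for all $S$ simultaneously.*

## 6. Further Results

**6.1. Without noise there is no threshold.**

**Theorem 3** (Noise-free identification). *Suppose $\epsilon=0$ and all caps are at most $b<1$. The loads may be arbitrary.*

*(a) For any width, almost surely and for every $S$, the genotype $X^S$ is the union of the sets in the support of $Z$ that are contained in $Z\setminus S$. In particular, $\Delta(k,b,0)=0$.*

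*(b) Suppose the width is $k$, and let $H=(n+1)^{k+1}$. Given $M\ge H\ln(H/\alpha)/((1-b)^k\delta)$ records, a rule computable in time polynomial in $H$ and $M$ has the following property with probability at least $1-\alpha$. For all but a $\delta$ fraction of patients, it recovers the entire genotype $X^S$ from $Z$, for every $S$.*

See Section S5. The rule in (b) is Valiant's clause elimination [21]. For width 1 it is essentially the poset estimator of [2]. The point here is its counterfactual guarantee under confounding. Theorems 1 and 3 together show that $\Delta$ is discontinuous at $\epsilon=0$ exactly when $kb>1$.

**6.2. Logarithmically many samples are needed.**

**Proposition 1.** *Fix $b<1/2$ and $n\ge4$. Consider models of width 2 with common cap $b$, independent types and no noise. Any learner that achieves error below $b^3(1-b)/2$ with probability at least $1/2$ on all these models needs $M\ge\frac12\log_2(n-2)-1$.*

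**6.3. The restrictions on the logic are needed.** The networks of [11] also allow unequal positive rows and exclusive disjunctions. Either feature can make knockouts unidentifiable at $\epsilon=0$, however small the caps.

*Unequal positive rows.* Let $z$ have no prerequisite. Let $s$ and $u$ be absent when $z$ is absent, and positively correlated with full support when $z$ is present. This law comes from a disjunctive network with edges $z\to s$, $z\to u$ and $s\to u$. It also comes from one with the last edge reversed. Preventing $s$ lowers the probability of $u$ in the first network only.

*Exclusive disjunction.* Let $s$ and $z$ have no prerequisite, and let $u$ require exactly one of them. Make the three events independently regular with probability $b/2$. Now move a small mass $\kappa$ from $R=\{s,z\}$ to $R=\{s,z,u\}$. Condition (1) still holds and the law of $Z$ is unchanged, but $\mathcal P(u\in X^{\{s\}})$ increases by $\kappa$.

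## 7. Discussion and Future Work

For capped models with all-or-none monotone prerequisites, predicting a knockout does not require the progression graph. Below the threshold, a short list of routes suffices, and probability raising above the caps finds it. Above the threshold, even the true graph and unlimited data may not suffice.

The results have limitations. The caps must come from outside knowledge. Knockouts act from the start of an untimed process, so treatment after diagnosis and effects on waiting times are not modeled. The impossibility for $kb>1$ is a worst-case statement, using networks that grow as $\epsilon$ decreases. The constants in Theorem 2 are large, and for $k\ge2$ its exponent in $1/\delta$ grows as $r$ approaches 1. We report no experiments.

Natural next steps are to find the optimal sample complexity near the threshold, and to decide what can be identified when alternative prerequisites change the speed of progression.

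## Supplementary Material

### S1. Elementary bounds

Let $b_0>0$ be a lower bound on the caps. Write $b_W=\prod_{v\in W}b_v$ and $e(W)=\epsilon b_W/b_0$. Note that $Z$ and all the $X^S$ are subsets of $\Xi$. Sums over a tree run over its nodes, so repeated labels are counted repeatedly.

**Lemma 2.**

1. *$\mathcal P(W\subseteq\Xi)\le b_W$. For every $v$, $\ \mathcal P(W\subseteq\Xi,\ v\in I)\le\epsilon b_{W\setminus\{v\}}\le e(W)$.*
2. *If $W\subseteq R\setminus S$ is closed, then $W\subseteq X^S\cap Z$.*
3. *If a clause $C$ of some $v\in W$ misses $W$, then $m(W,C)\le(k+1)e(W)$.*
4. *If $D\cap W=\emptyset$, then $\mathcal P(W\subseteq K(R\setminus D))\prod_{c\in D}(1-b_c)\le m(W,D)$.*

*Proof.* For part 1, apply (1) to one event at a time.

For part 2, use induction along the order. Every clause of $v\in W$ contains an earlier member of $W$, which lies in $X^S$. Since $v$ is regular and not in $S$, it lies in $X^S$ too. The same argument gives $W\subseteq X^\emptyset$, and regular events are recorded correctly.

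For part 3, suppose $W\subseteq Z$ and no event of $C+v$ is irregular. Then $v$ is regular and occurs, so some event of $C$ occurs and is recorded. Hence the event defining $m(W,C)$ forces $W\subseteq\Xi$ and an irregular event in $C+v$. Apply part 1 and a union bound.

For part 4, the event $\{W\subseteq K(R\setminus D)\}$ depends only on the types outside $D$. By (1), additionally requiring each $c\in D$ to be refractory multiplies its probability by at least $\prod_{c\in D}(1-b_c)$. On the resulting event $D\cap Z=\emptyset$, and $W\subseteq Z$ by part 2. ∎

Let $\chi(\mathcal T)$ be the sum of $b_W$ over the nodes at levels at most $L$. Let $\pi(\mathcal T)$ be the probability that $\Xi$ contains a cut label. Then
$$\sigma(\mathcal T)\le\epsilon\,(1+k\chi(\mathcal T))+\pi(\mathcal T).\tag{3}$$
Indeed, suppose a label inside $\Xi$ contains an irregular event, and consider the first such event added along its branch. Either it is $u$, or it belongs to $D_W$ for a split node $W\subseteq\Xi$. By Lemma 2(1), these possibilities have probability at most $\epsilon$ and $k\epsilon b_W$ respectively.

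### S2. Proof of Lemma 1

Given a set $Y\ni u$, we *descend in $Y$* by starting at the root and moving to a child contained in $Y$ for as long as possible. The descent ends at a node $W\subseteq Y$ that is accepted, cut, or split with $D_W\cap Y=\emptyset$.

*The canonical tree.* Suppose the patient does not spoil $\mathcal T^*$, and let $S$ be arbitrary. If an accepted label lies in $Z\setminus S$, then it lies in $R\setminus S$ and is closed. Lemma 2(2) gives $u\in X^S$.

Conversely, suppose $u\in X^S$ and descend in $X^S$. The final node $W$ is not cut, and all its members are regular. They are therefore enabled by $X^S$, so none of their clauses misses $X^S$. Thus $W$ is accepted. It is a closed subset of $R\setminus S$, and so lies in $Z\setminus S$.

This proves $\operatorname{err}(\mathcal T^*)\le\sigma(\mathcal T^*)$. It also shows that, for such a patient,
$$u\in X^S\ \Longrightarrow\ u\in K(R\setminus S)\qquad\text{for every }S.\tag{4}$$

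*An arbitrary tree.* Suppose the patient spoils neither tree, and $\mathcal T$ errs for some $S$.

If it wrongly predicts 1, some accepted label $W$ lies in $Z\setminus S$, and hence in $R\setminus S$. By Lemma 2(2), $W$ is not closed. Such patients have total probability at most $a(\mathcal T)$.

If it wrongly predicts 0, then (4) gives $u\in Y:=K(R\setminus S)$. Lemma 2(2) gives $Y\subseteq Z\setminus S$. Descend in $Y$. The final node $W$ is neither accepted nor cut, so it is split and $D_W\cap Y=\emptyset$. Then $Y$ is a closed subset of $R\setminus D_W$, and therefore
$$W\subseteq K(R\setminus D_W).$$
This event does not involve $S$. Bound its probability by Lemma 2(4), and sum over the split nodes. ∎

### S3. Proof of Theorem 1

Put $\mu=kb$ and $\phi(q)=b(1-(1-q)^k)$. Define
$$q_0=b,\qquad q_{j+1}=\phi(q_j),\qquad G_L=\sum_{j=0}^{L-1}\mu^j .$$
In this section $b_0=b$.

**Step 1: bounds valid for every tree.** Level $t$ has at most $k^{t-1}$ nodes, so $\chi\le bG_L$. We claim that $\pi\le q_L$.

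The event defining $\pi$ is increasing in $\Xi$. By (1) and sequential coupling, we may replace $\Xi$ by a set containing each event independently with probability $b$.

Mark each node with the event added there, the root being marked $u$. Call a node open if its mark lies in the random set. We need the probability of an open branch to level $L+1$.

Nodes with the same mark $c$ share one coin, and no branch contains two of them. Condition on all other coins. An open branch is then certain, impossible, or equivalent to one of a specified nonempty set of $c$-nodes being open. In the last case the probability is $b$ with the shared coin, and at least $b$ with independent coins.

So giving independent coins to the nodes, one mark at a time, can only increase the probability. This is a standard comparison in percolation; compare [14]. For independent coins on a subtree of the full $k$-ary tree, the probability is at most $q_L$. The claim follows, and (3) gives
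$$\sigma\le\epsilon(1+\mu G_L)+q_L\tag{5}$$
for every tree of depth $L$, under either model.

**Step 2: comparing two models.** Let $\mathcal P$ and $\mathcal Q$ have the same law of $Z$, and hence the same function $m$. Let $\mathcal T$ be a canonical tree of $\mathcal Q$. We apply Lemma 1 to it under $\mathcal P$.

Each split node satisfies $m(W,D_W)\le(k+1)e(W)$, by Lemma 2(3) applied in $\mathcal Q$.

Next let $W$ be accepted but not closed for $\mathcal P$. Choose a $\mathcal P$-clause $C$ of one of its members that misses $W$. Since $W$ is closed for $\mathcal Q$, the inclusion $W\subseteq R$ implies $W\subseteq K(R\setminus C)$ in that model. Lemma 2(4) in $\mathcal Q$ and Lemma 2(3) in $\mathcal P$ give
$$\mathcal Q(W\subseteq R)\le\frac{m(W,C)}{(1-b)^k}\le\frac{(k+1)e(W)}{(1-b)^k}.$$
The event defining $a(\mathcal T)$ depends only on $Z$, so we may evaluate it under $\mathcal Q$. There, $W\subseteq Z$ implies $W\subseteq R$ unless the patient spoils $\mathcal T$. Hence $a(\mathcal T)$ is at most $\sigma_{\mathcal Q}(\mathcal T)$ plus the sum of the displayed bounds.

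The sum of $e(W)$ over levels at most $L$ is at most $\epsilon G_L$. Lemma 1 and (5) now give
$$\operatorname{err}_{\mathcal P}(\mathcal T)+\operatorname{err}_{\mathcal Q}(\mathcal T)\le4\epsilon(1+\mu G_L)+4q_L+\frac{(k+1)\epsilon G_L}{(1-b)^k}=O(\epsilon G_L+q_L).\tag{6}$$
The expectation of $h(Z\setminus S)$ is the same in both models. So (6) also bounds their disagreement about every knockout.

**Step 3: choosing the depth.** If $\mu<1$, then $q_L\le\mu^L$. For large $L$, (6) is $O(\epsilon/(1-\mu))$. This settles the upper bound for $k=1$.

Let $k\ge2$. Then
$$\phi(q)=\mu\int_0^q(1-x)^{k-1}\,dx\le\mu q(1-q/2),$$
so $1/q_{j+1}\ge(1/q_j+1/2)/\mu$. With $\nu=\max(1,\mu)$, it follows that $q_L\le2\nu^L/L$. Also $G_L\le L\nu^L$.

Take $w=\sqrt\epsilon+\nu-1$ and $L=\lceil1/w\rceil$. Since $w\le k$, we have $\nu^L\le(1+w)^{1+1/w}\le3(k+1)$. Moreover $\epsilon L\le2w$ and $1/L\le w$. Thus (6) is $O(w)$.

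For $\mu\ge1$ this is the required bound. For $\mu<1$, the smaller of our two bounds has order $\epsilon/(1-\mu+\sqrt\epsilon)$.

**Step 4: two indistinguishable models.** Take an event $s$ with no clause, and a complete $k$-ary tree of events of height $\ell$ with root $u$. Each inner event has one clause, consisting of its $k$ children in the tree. Each bottom event has the clause $\{s\}$.

Independently, each tree event is irregular with probability $\epsilon$ and regular with probability $b-\epsilon$. There is no misreading. Patients belong to two hidden subtypes:

- In the *leaky* subtype, an irregular event always occurs unless it is itself knocked out.
- In the *quiet* subtype, it also requires $s$ to be present.

In model $\mathcal P$, the leaky subtype has weight $1/(2-b)$, and in it $s$ is independently regular with probability $b$ and otherwise refractory. The quiet subtype has weight $(1-b)/(2-b)$, and in it $s$ is always refractory. Model $\mathcal Q$ exchanges the weights and the rates of $s$ between the subtypes. Both models satisfy (1).

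In both models $s$ occurs with probability $b/(2-b)$, and when it occurs the subtypes behave identically. In both models, each subtype contributes mass $(1-b)/(2-b)$ of patients without $s$. So the laws of $Z$ agree.

Now prevent $s$. No tree event occurs in a quiet patient. In a leaky patient, an event at height $j$ occurs with probability $p_j$, where
$$p_0=\epsilon,\qquad p_{j+1}=\epsilon+(b-\epsilon)\big(1-(1-p_j)^k\big).$$
The models therefore disagree by $bp_\ell/(2-b)$. The sequence $p_j$ increases to a fixed point $p\in[\epsilon,b]$, so $\Delta\ge bp/(2-b)$.

The fixed-point equation is $p=\epsilon(1-p)^k+\phi(p)$. Put $A=bk^2/2$ and $\epsilon'=\epsilon(1-b)^k$. Since $\phi(p)\ge\mu p-Ap^2$,
$$(1-\mu)p+Ap^2\ge\epsilon' .$$
If $\mu<1$, one of the two terms is at least $\epsilon'/2$. Hence
$$p\ge\min\Big\{\frac{\epsilon'}{2(1-\mu)},\ \sqrt{\frac{\epsilon'}{2A}}\Big\}.$$
If $\mu\ge1$, then both $p\ge\sqrt{\epsilon'/A}$ and $p\ge(\mu-1)/A$. These are the required lower bounds.

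**Step 5: purely spontaneous noise.** Keep the graph, the weights and the rates of $s$. Now allow irregular events only in the bottom layer of leaky patients, where they have probability $\epsilon$ and simply occur. Give every tree event total probability $b$ of lying in $\Xi$.

When $s$ occurs, the bottom events are independent with probability $b$ in either subtype. So the laws of $Z$ again agree. The disagreement after preventing $s$ is $b\,\phi^{\circ\ell}(\epsilon)/(2-b)$.

For $kb>1$, the map $\phi$ is increasing and strictly concave, with $\phi(0)=0$, $\phi'(0)>1$ and $\phi(1)<1$. Its iterates from any $\epsilon>0$ converge to $q^*$. This proves the last assertion. ∎

### S4. Proofs of Theorem 2 and Corollary 1

**Step 1: sampling.** Put $\gamma=g/20$. There are at most $(n+1)^{L+k+1}$ disjoint pairs $(W,D)$ with $|W|\le L+1$ and $|D|\le k$. By the Chernoff bound and (2), with probability at least $1-\alpha$ all of them satisfy
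$$|\hat m-m|\le\gamma\max(m,b_0\tau).$$
Assume this from now on. It implies
$$m\le2\hat m+\tau,\qquad \hat m\le2m+\tau .\tag{7}$$
When $\hat m\ge b_0\tau$, it also implies that each of $m$ and $\hat m$ is at least $1-\gamma$ times the other.

Suppose $c$ is raised at $(W,D)$ and $\hat m(W,D)\ge\tau$. Then $\hat m(W+c,D)\ge b_0\tau$. Since $(1-\gamma)^2(1+g/2)\ge1+g/3$, we obtain
$$m(W+c,D)\ge(1+g/3)\,b_c\,m(W,D).\tag{8}$$

**Step 2: labels that are not closed.** Set $D_W=\emptyset$ for accepted nodes. Let $W$ be a non-closed label at level at most $L$. Choose a clause $C$ of one of its members that misses $W$.

Suppose $D\subseteq C$ and no event of $C\setminus D$ is raised at $(W,D)$. A union bound in the sample gives
$$\hat m(W,D)\le\hat m(W,C)+(1+g/2)(1-g)\,\hat m(W,D).$$
Since $(1+g/2)(1-g)\le1-g/2$, it follows that
$$\hat m(W,D)\le(2/g)\,\hat m(W,C).\tag{9}$$

We claim that $\hat m(W,D_W)\le\max\{\tau,(2/g)\hat m(W,C)\}$. Under rule 1 this is immediate. Under rule 2 it is (9) with $D=\emptyset$.

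Under rule 3, take a listed set $D$ that is maximal among the listed subsets of $C$. Every subset of $C$ obeys the size and load limits. So either $D=C$, or $\hat m(W,D)<\tau$, or (9) applies. In each case $D$ satisfies the claimed bound, and so does the minimizer $D_W$.

Lemma 2(3) and (7) now give
$$m(W,D_W)\le\frac{8(k+1)e(W)+5\tau}g .$$

**Step 3: closed labels that are split.** Let $W$ be closed. If it is split by rule 1, then $m(W,\emptyset)\le3\tau$ by (7).

If it is split by rule 3, some $c$ is raised at $(W,\emptyset)$. By (8), (1) and Lemma 2(1)–(2),
$$(1+g/3)\,b_c\,m(W,\emptyset)\le\mathcal P(W+c\subseteq\Xi)\le b_c\,\mathcal P(W\subseteq\Xi)\le b_c\big(m(W,\emptyset)+|W|e(W)\big).$$
Hence $m(W,D_W)\le m(W,\emptyset)\le3|W|e(W)/g$.

**Step 4: summing over the tree.** By Steps 2 and 3, every split node and every accepted non-closed node satisfies
$$m(W,D_W)\le\frac{8(k+|W|)e(W)+5\tau}g .\tag{10}$$
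The quantity $a(\mathcal T)$ is at most the sum of $m(W,\emptyset)$ over the accepted non-closed nodes.

In both the learned tree and a canonical tree of depth $L$, every splitting set has load at most $1-g$. This has two consequences. First, $\prod_{c\in D_W}(1-b_c)\ge g$. Second, the sum of $b_W$ over level $t$ is at most $(1-g)^{t-1}$. So both trees have $\chi\le1/g$ and $\pi\le(1-g)^L\le\delta/4$.

There are at most $N$ nodes at levels at most $L$, and
$$\sum_{t\ge1}(k+t)(1-g)^{t-1}\le\frac{k+1}{g^2}.$$
Lemma 1, (3) and (10) therefore yield
$$\operatorname{err}(h)\le2\epsilon\Big(1+\frac kg\Big)+\frac\delta2+\frac{8(k+1)\epsilon}{b_0g^4}+\frac{5\tau N}{g^2}\le\frac{20k^2\epsilon}{g^5}+\delta .$$
Substituting $g=(1-r)/2$ gives the stated bound.

**Step 5: running time.** We show that few events can be raised at once. The argument is a version of Chang's inequality; see [10].

Fix $(W,D)$ with $\hat m(W,D)\ge\tau$. The event $F=\{W\subseteq Z,\ D\cap Z=\emptyset\}$ has probability at least $\tau/2$. Let $J$ be the set of events raised at $(W,D)$, and put $\kappa=gb_0/3$. By (8), $\mathcal P(c\in\Xi\mid F)\ge b_c+\kappa$ for every $c\in J$.

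Let $Y=\sum_{c\in J}(\mathbf 1[c\in\Xi]-b_c)$. Condition (1) and Hoeffding's lemma, applied to one event at a time, give $\mathbb E\exp(\lambda Y)\le\exp(|J|\lambda^2/8)$ for $\lambda\ge0$. Jensen's inequality on $F$ gives $\mathbb E\exp(\lambda Y)\ge\mathcal P(F)\exp(\lambda|J|\kappa)$. Taking $\lambda=4\kappa$ shows that
$$|J|\le J_0:=\frac{\ln(2/\tau)}{2\kappa^2}.$$

Each list in rule 3 thus has at most $(J_0+1)^k$ members. One pass through the data, in time $O(nM)$, finds all the events raised at a given pair. The total time is $O(nMN(J_0+1)^k)$. For fixed $k$ and $r$, both $N$ and $1/\tau$ are $\delta^{-O(1)}$, and $J_0=O(\log(1/\delta))$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Part (a) follows from the definition of $\operatorname{err}(h)$.

For part (b), the accepted labels together contain at most $N$ events. So there are at most $2^N$ distinct functions $Z\mapsto h(Z\setminus S)$. By Hoeffding's inequality, $\lceil(N+\ln(2/\alpha))/(2\delta^2)\rceil$ records estimate all their means within $\delta$, with probability at least $1-\alpha$. Each mean is within $E$ of the corresponding $\mathcal P(u\in X^S)$. ∎

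### S5. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* With no irregular events, $X^S$ is a closed subset of $R\setminus S$. By Lemma 2(2) it equals $K(R\setminus S)$. Since $K(R\setminus S)\subseteq Z\setminus S\subseteq R\setminus S$, it also equals $K(Z\setminus S)$.

(a) Every set in the support of $Z$ is closed, so those contained in $Z\setminus S$ are contained in $X^S$. If a value $R_0$ of $R$ has positive probability, then so does $R_0\setminus S$, by (1). Hence $X^S$ is itself in the support of $Z$. This proves the formula. It involves only the record and the law of $Z$, so $\Delta(k,b,0)=0$.

(b) Consider the implications "if $v$ is present, then some event of $C$ is present", where $v\notin C$ and $0\le|C|\le k$. There are at most $H$ of them. Retain those that no record violates.

Let $\hat K(A)$ be the largest subset of $A$ satisfying all retained implications. It is computed by repeatedly deleting an event whose implication fails. Predict $\hat K(Z\setminus S)$.

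Every true clause is retained, so $\hat K(Z\setminus S)\subseteq X^S$. If the inclusion is strict for some $S$, then $X^S$ violates a retained implication $(v,C)$. In that case $v\in K(R\setminus C)$. By Lemma 2(4), this event has probability at most $m(\{v\},C)/(1-b)^k$.

An implication with $m(\{v\},C)>\ln(H/\alpha)/M$ is retained with probability at most $\alpha/H$. So, with probability at least $1-\alpha$, none is. Summing over the retained implications then bounds the error by $H\ln(H/\alpha)/((1-b)^kM)\le\delta$. ∎

*Proof of Proposition 1.* Choose $z$ uniformly from $V\setminus\{s,u\}$. Give $u$ the single clause $\{s,z\}$, and give the other events no clauses. Make all events independently regular with probability $b$. Then $u\in X^{\{s\}}$ exactly when $z,u\in Z$.

For $z'\ne z$, consider the records that contain $s,u,z$ and omit $z'$. The two models assign the same probability to each such record, with total mass $b^3(1-b)$. They require opposite predictions there. A predictor can thus have error below $b^3(1-b)/2$ for at most one choice of $z$, so a successful learner identifies $z$.

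The coordinates of a record other than $u$ are jointly independent of $z$. Hence $M$ records carry at most $M$ bits about $z$. By Fano's inequality, identifying $z$ with probability at least $1/2$ requires $M\ge\frac12\log_2(n-2)-1$. ∎
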